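# The order of partial enumeration for submodular minimisation with forbidden residues

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial enumeration of order $d$ minimises a submodular function under a side constraint by guessing at most $d$ elements inside an optimal solution and at most $d$ outside it. We ask which order is needed when the cardinality of the solution must avoid a given union $K$ of residue classes. If the longest run of consecutive integers in $K$ has length $d$ and starts at $a$, then order $d$ is necessary. We show that it is sufficient exactly when $K$ is the zero set of $\binom{x-a}{d}$ modulo some integer. The instances on which it fails are built from combinatorial designs.

It follows that order $m-1$ solves submodular minimisation under the constraint $|S|\equiv r \pmod m$ only if $m$ is a prime power. Thus the known algorithm fails for all other moduli, and not merely its analysis. For these moduli, every list of sublattices that is chosen independently of the function must have $\Omega(n^{2m})$ members on $n$ elements.

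We also determine the order exactly for two forbidden residues modulo any $m$, and for Sidon sets of residues modulo a prime. In both cases it is at most 3.

# Chapter 1. Introduction

We first recall partial enumeration and what is known about its correctness under congruency constraints. The known lower and upper bounds on its order come from very different arguments, yet they coincide for prime power moduli. Our main result determines all periodic cardinality constraints for which the lower bound is attained.

## 1.1 Submodular minimisation with forbidden residues

Let $V$ be a finite set. A *lattice* on $V$ is a non-empty family $\mathcal L\subseteq 2^V$ closed under union and intersection. A function $f\colon\mathcal L\to\mathbb Z$ is *submodular* if $f(S)+f(S')\ge f(S\cap S')+f(S\cup S')$ for all $S,S'\in\mathcal L$. Such a function can be minimised over $\mathcal L$ in oracle-polynomial time [5].

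To minimise $f$ over a subfamily $\mathcal F\subseteq\mathcal L$, *partial enumeration of order $d$* considers all disjoint $A,B\subseteq V$ with $|A|,|B|\le d$. Whenever
$$\mathcal L_{AB}=\{S\in\mathcal L\mid A\subseteq S\subseteq V\setminus B\}$$
is non-empty, it computes the inclusion-minimal minimiser of $f$ over $\mathcal L_{AB}$. It then returns the best of these sets that lies in $\mathcal F$. For constant $d$, this takes $O(|V|^{2d})$ minimisations over sublattices.

**Definition 1.1 (Forbidden set, order).**

(i) A *forbidden set* with modulus $m$ is a union $K$ of residue classes modulo $m$ with $\emptyset\ne K\neq\mathbb Z$. A set $S\in\mathcal L$ is *feasible* if $|S|\notin K$.

(ii) The *order* $\operatorname{ord}(K)$ is the least $d$ such that partial enumeration of order $d$ returns an optimal feasible set for all $V$, $\mathcal L$ and $f$ that admit a feasible set. It is $\infty$ if there is no such $d$.

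(iii) For an integer-valued polynomial $P$ and $\gamma\in\mathbb Z_{>0}$, the *zero set of $P$ modulo $\gamma$* is $\{x\in\mathbb Z \mid \gamma \text{ divides } P(x)\}$.

The choice $K=\mathbb Z\setminus(r+m\mathbb Z)$ gives *congruency constrained submodular minimisation* (CSM), with the constraint $|S|\equiv r\pmod m$. In the generalised problem (GCSM), sets $S_1,\dots,S_k\subseteq V$ are given, and the constraints are $|S\cap S_i|\equiv r_i\pmod m$ for all $i$.

## 1.2 Prior results

If $K$ is a single residue class, the feasible sets form a triple family in the sense of Grötschel, Lovász and Schrijver [5]. Goemans and Ramakrishnan [4] proved that order 1 suffices for triple families and for the more general parity families.

Nägele's thesis [9] and the article by Nägele, Sudakov and Zenklusen [10] treat prime power moduli $m$. They prove that order $m-1$ solves CSM and that order $k(m-1)$ solves GCSM, and they show that $m-1$ cannot be lowered. Their correctness proof has two steps. A failure of the algorithm produces an intersection-closed set system with a covering property, and a transformation by binomial coefficients shows that no such system exists.

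For other moduli, the thesis searched for these set systems by computer and found none for $m=6$ on up to 11 elements [9, Section 4.6]. Gopi showed that they exist (see [10]), and Brakensiek, Gopi and Guruswami [1] obtained them for every constant order. This rules out the method of proof. It does not give an instance on which the algorithm fails, because a set system need not come from a submodular function. Indeed, the existence of suitable submodular functions is left as a conjecture in [1]. We know of no earlier CSM instance on which order $m-1$ fails.

The thesis closes by asking whether order $\ell$ suffices for every intersection of $\ell$ parity families. Mizutani [8] proved this when all the families are complements of lattices.

## 1.3 Our results

A *run* in $K$ is a set of consecutive integers contained in $K$. The lower bound in [9] extends directly to show that $\operatorname{ord}(K)$ is at least the length of any run. We characterise equality.

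**Theorem 1.2.** *Let $K$ be a forbidden set, and let $\{a,\dots,a+d-1\}$ be a longest run in $K$. Then $\operatorname{ord}(K)\ge d$. Equality holds if and only if $K$ is the zero set of $\binom{x-a}{d}$ modulo some positive integer.*

So whenever order $d$ is correct, a single binomial coefficient proves it. The new part of the theorem is the "only if" direction. For CSM and GCSM, its proof gives the following.

**Theorem 1.3.** *Let $m\ge2$ be an integer that is not a prime power, and let $r\in\mathbb Z$.*

*(i) Partial enumeration of order $m-1$ fails on a CSM instance with constraint $|S|\equiv r\pmod m$. One may require either that $\mathcal L=2^V$ or that $f$ is linear.*

*(ii) For every $k\ge1$, order $km-1$ fails on a GCSM instance with $k$ constraints modulo $m$.*

*(iii) Let $|V|=n$, and let $\mathcal L_1,\dots,\mathcal L_N$ be lattices on $V$. Suppose that for every submodular $f\colon 2^V\to\mathbb Z$, some optimal solution under the constraint $|S|\equiv r\pmod m$ minimises $f$ over one of the $\mathcal L_j$. Then $N=\Omega(n^{2m})$, with a constant depending on $m$.*

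Together with [9, 10], this shows that order $m-1$ is correct for CSM, and order $k(m-1)$ for GCSM, **if and only if $m$ is a prime power**. By (iii), no other choice of sublattices made in advance can recover the bound $O(n^{2(m-1)})$ that holds for prime powers.

Theorem 1.2 raises the lower bound by one. Our next result gives two classes of constraints in which this is the exact loss. We call $K$ *Sidon modulo $m$* if $s,\,s+x,\,s+y,\,s+x+y\in K$ implies that $m$ divides $x$ or $y$.

**Theorem 1.4.** *Let $K$ be a forbidden set with modulus $m$.*

*(i) Suppose that $K$ consists of the classes of two incongruent integers $a,b$, and let $q=m/\gcd(b-a,m)$. Then*
$$\operatorname{ord}(K)=\begin{cases}1&\text{if } q=2,\\ 2&\text{if $q>2$ is a prime power},\\ 3&\text{otherwise.}\end{cases}$$

*(ii) If $m$ is prime and $K$ is Sidon modulo $m$ with at least three classes, then $\operatorname{ord}(K)=3$.*

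The upper bound 3 uses submodularity beyond the extraction of a set system. This is unavoidable: in case (ii), the set system criterion of [9, 10] can be arbitrarily far from the truth (Remark 5.2).

Finally, the closing question of the thesis has a negative answer.

**Corollary 1.5.** *For every $\ell\ge2$, there is an intersection of $\ell$ triple families, and hence of $\ell$ parity families, on which order $2^\ell-1$ fails.*

We prove no upper bound on the order of CSM for moduli that are not prime powers. In particular, our results do not exclude a polynomial time algorithm for them.

## 1.4 Organisation of the paper

Chapter 2 collects tools for bounding the order from below and above. Chapter 3 turns designs into submodular functions and proves Theorem 1.2. Chapter 4 derives Theorem 1.3 and Corollary 1.5. Theorem 1.4 is proved in Chapter 5, and Chapter 6 states an open problem.

# Chapter 2. Bounding the order of partial enumeration

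Section 2.1 describes the type of instance that we use for lower bounds. Section 2.2 sets up the upper bounds. It mostly restates arguments from [4, 9, 10] in a form that keeps track of function values, which we need in Chapter 5.

## 2.1 Obstructions

**Definition 2.1.** A *$d$-obstruction* for $K$ is a finite set $X$ with $|X|\notin K$, together with a submodular function $g\colon 2^X\to\mathbb Z$, such that:

(i) $g(X)=0$, and $g(S)>0$ for all $S\subsetneq X$ with $|S|\notin K$;

(ii) every $A\subseteq X$ with $|A|\le d$ is contained in a set $S$ with $g(S)<0$.

If $K$ has a $d$-obstruction, then $\operatorname{ord}(K)>d$. Indeed, $X$ is the only optimal solution on the lattice $2^X$. It lies in $\mathcal L_{AB}$ only if $B=\emptyset$, and in that case it is not a minimiser over $\mathcal L_{AB}$, by (ii).

Obstructions can be transferred along arithmetic progressions by copying elements, as in [9, Sections 5.3 and 5.4].

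**Lemma 2.2.** *Let $a\in\mathbb Z$ and $h\in\mathbb Z_{>0}$. If $K'=\{x\in\mathbb Z\mid a+hx\in K\}$ has a $d$-obstruction, then so does $K$.*

*Proof.* Adding a multiple of $m$ to $a$, we may assume $a\ge0$. Let $(X,g)$ be a $d$-obstruction for $K'$. Let $V$ consist of a set $W$ of size $a$ and, for each $x\in X$, a set $C_x$ made of $x$ and $h-1$ new elements. For $M>\max|g|$, define
$$g'(S)=g(S\cap X)+M\Big(|W\setminus S|+\sum_{x\in X}|C_x\cap S|\cdot|C_x\setminus S|\Big).$$
The bracket is the sum of a modular function and a cut function, so $g'$ is submodular. If the bracket is non-zero, then $g'(S)>0$. Otherwise $S=W\cup\bigcup_{x\in S\cap X}C_x$, so $|S|=a+h|S\cap X|$ and $g'(S)=g(S\cap X)$. This gives $|V|\notin K$ and property (i). Property (ii) holds because $d$ elements of $V$ meet at most $d$ of the sets $C_x$. ∎

**Corollary 2.3.** *If $\{a,\dots,a+d-1\}\subseteq K$ and $a+d\notin K$, then $K$ has a $(d-1)$-obstruction.*

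*Proof.* A set $X$ of size $d$ with $g(S)=|S|-d$ is a $(d-1)$-obstruction for $K-a$. Apply Lemma 2.2 with $h=1$. ∎

## 2.2 Closed sets and zero sets

Call $K$ *$d$-good* if the following holds for every lattice $\mathcal L$, every submodular $f$ on $\mathcal L$, and every optimal feasible set $T$. There is $A\subseteq T$ with $|A|\le d$ such that $f(S)\ge f(T)$ for all $S\in\mathcal L$ with $A\subseteq S\subseteq T$.

Taking complements in $V$ replaces $K$ by $|V|-K$. The next statement is therefore a special case of [10, Lemma 2.4]; see also [9, Theorem 3.3].

**Theorem 2.4 ([9, 10]).** *If $K$ and all sets $c-K$ with $c\in\mathbb Z$ are $d$-good, then $\operatorname{ord}(K)\le d$.*

Fix $\mathcal L$, $f$ and $T\in\mathcal L$, and write $\mathcal L_T=\{S\in\mathcal L\mid S\subseteq T\}$. We call $C\in\mathcal L_T$ *closed* if $f(S)>f(C)$ for all $S\in\mathcal L_T$ with $S\supsetneq C$. For $A\subseteq T$, the minimisers of $f$ over $\{S\in\mathcal L_T\mid A\subseteq S\}$ form a lattice. Its largest member is closed, and we denote it by $\operatorname{cl}(A)$.

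**Lemma 2.5.**

*(i) If $C$ is closed and $S\in\mathcal L_T$, then $f(S\cap C)\le f(S)$, with strict inequality unless $S\subseteq C$.*

*(ii) The set $\operatorname{cl}(A)$ is contained in every closed set containing $A$. Intersections of closed sets are closed.*

*(iii) If $(\mathcal L,f,T)$ shows that $K$ is not $d$-good, then $\operatorname{cl}(A)\ne T$ whenever $|A|\le d$. Moreover, every closed $C\neq T$ satisfies $f(C)<f(T)$ and $|C|\in K$.*

*Proof.* Part (i) follows from $f(S\cap C)\le f(S)+f(C)-f(S\cup C)$.

For (ii), let $C\supseteq A$ be closed. If $\operatorname{cl}(A)\not\subseteq C$, then by (i) the set $\operatorname{cl}(A)\cap C$ contains $A$ and has smaller value than $\operatorname{cl}(A)$, which is impossible. For closed sets $C,C'$, it follows that $\operatorname{cl}(C\cap C')\subseteq C\cap C'$, so $C\cap C'$ is closed.

In (iii), each $A$ with $|A|\le d$ lies in a member of $\mathcal L_T$ of value less than $f(T)$, so $\operatorname{cl}(A)\neq T$. A closed set $C\ne T$ has $f(C)<f(T)$ by definition, and it is infeasible because $T$ is optimal. ∎

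A family $\mathcal S\subseteq 2^T$ is *$d$-covering* if every subset of $T$ of size at most $d$ lies in a member of $\mathcal S$. The following is the inclusion–exclusion argument behind [9, Lemma 4.3].

**Lemma 2.6.** *Let $\mathcal S\subseteq2^T$ be non-empty and intersection-closed. There are integers $\mu(S)$, $S\in\mathcal S$, such that*
$$\sum_{S\in\mathcal S,\ S\supseteq A}\mu(S)=1\qquad\text{for every $A$ contained in a member of }\mathcal S.\tag{2.1}$$
*If $\mathcal S$ is $d$-covering, then $\sum_S\mu(S)P(|S|)=P(|T|)$ for every polynomial $P$ of degree at most $d$. If $\mathcal S$ is 2-covering, then $\sum_S\mu(S)\,|S\cap X|\,|S\cap Y|=|X|\,|Y|$ for all $X,Y\subseteq T$.*

*Proof.* Let $\mu(S)$ be the sum of $(-1)^{|\mathcal J|+1}$ over all non-empty $\mathcal J\subseteq\mathcal S$ with intersection $S$. The sum in (2.1) then runs over the non-empty subfamilies of $\{S\in\mathcal S\mid S\supseteq A\}$, and so it equals 1.

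Summing (2.1) over all $j$-subsets $A$ of $T$ gives the second claim for $P(x)=\binom xj$ with $j\le d$. The general case follows by linearity. Summing (2.1) over $A=\{x,y\}$ for $(x,y)\in X\times Y$ gives the third claim. ∎

**Proposition 2.7.** *If a forbidden set $K$ is the zero set modulo $\gamma$ of an integer-valued polynomial $P$ of degree at most $d$, then $\operatorname{ord}(K)\le d$.*

*Proof.* Each set $c-K$ is the zero set of $P(c-x)$. By Theorem 2.4, it therefore suffices to show that any such $K$ is $d$-good. Suppose that $(\mathcal L,f,T)$ shows otherwise. By Lemma 2.5, the closed sets other than $T$ form a $d$-covering intersection-closed family, and $\gamma$ divides $P(|S|)$ for each of its members. By Lemma 2.6, $\gamma$ divides $P(|T|)$. This contradicts $|T|\notin K$. ∎

We end with a test for zero sets. If $P$ is integer-valued of degree at most $d$, then $d!\,P$ has integer coefficients. In particular, $P$ is periodic modulo $\gamma$ with period $\gamma\, d!$.

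**Lemma 2.8.** *Suppose that some $x\notin K$ has the property that $K$ meets $x+q\mathbb Z$ for every prime power $q$. Then $K$ is not the zero set of any integer-valued polynomial modulo any integer.*

*Proof.* Suppose that $K$ is the zero set of $P$ modulo $\gamma$, where $P$ has degree at most $d$. Let $p^\alpha$ be a prime power dividing $\gamma$, and let $p^\beta$ be the largest power of $p$ dividing $d!$. Choose $y\in K$ with $y\equiv x\pmod{p^{\alpha+\beta}}$. Then $p^{\alpha+\beta}$ divides $d!\,(P(x)-P(y))$, so $P(x)\equiv P(y)\equiv0\pmod{p^\alpha}$. Hence $\gamma$ divides $P(x)$, contradicting $x\notin K$. ∎

# Chapter 3. Obstructions from designs

This chapter proves the following converse to Proposition 2.7, from which Theorem 1.2 follows.

**Proposition 3.1.** *Let $d\ge1$, and let $K$ be a forbidden set with $\{0,\dots,d-1\}\subseteq K$ and $d\notin K$. If $K$ is not the zero set of $\binom xd$ modulo any integer, then $K$ has a $d$-obstruction.*

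The difficulty is that making the members of a covering family cheap also makes many of their subsets cheap, and one of these subsets may be feasible. We avoid this by using a family in which any two members share fewer than $d$ elements. A set lying in two members is then too small to be feasible. Section 3.1 finds such a family, and Section 3.2 constructs the function.

## 3.1 Designs with block sizes in a forbidden set

A *$d$-wise balanced design* on $X$ is a family of proper subsets of $X$, called *blocks*, each of size at least $d$, such that every $d$-subset of $X$ lies in exactly one block. These families are also known as the hyperplane systems of paving matroids, and go back to Hartmanis [6].

A *$d$-graph* is a hypergraph whose edges all have size $d$. The *degree* of a vertex set is the number of edges containing it. For $d$-graphs $F$ and $G$, we say that $G$ is *$F$-divisible* if, for each $0\le i<d$, the greatest common divisor of the degrees of $i$-sets in $F$ divides the degree of every $i$-set in $G$.

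We use the following theorem. It extends results of Wilson [11] for $d=2$ and of Keevash [7] for complete $F$, and it is trivial for $d=1$.

**Theorem 3.2 (Glock, Kühn, Lo and Osthus [3]).** *For every $d$-graph $F$ with at least one edge, there are $\varepsilon>0$ and $n_0$ such that the following holds. Let $G$ be an $F$-divisible $d$-graph on $n\ge n_0$ vertices in which every $(d-1)$-set has degree at least $(1-\varepsilon)n$. Then the edges of $G$ can be partitioned into copies of $F$.*

For our block sizes, only one of the $d$ divisibility conditions remains.

**Lemma 3.3.** *Let $K$ be a forbidden set with $\{0,\dots,d-1\}\subseteq K$, and let $\gamma=\gcd\{\binom kd\mid k\in K\}$. If $n$ is sufficiently large and $\gamma$ divides $\binom nd$, then there is a $d$-wise balanced design on $n$ points with all block sizes in $K$.*

*Proof.* Let $K^+=\{k\in K\mid k>d\}$. For $0\le i<d$, put
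$$\gamma_i=\gcd\Big\{\tbinom{k-i}{d-i}\ \Big|\ k\in K^+\Big\}.$$
Adding a large multiple of $m\gamma_i\,d!$ moves any $k\in K$ into $K^+$ and preserves $\binom{k-i}{d-i}$ modulo $\gamma_i$. Hence $\gamma_i$ divides $\binom{k-i}{d-i}$ for all $k\in K$. For $i=0$, this gives $\gamma_0=\gamma$. For $i\ge1$, we may take $k=i-1$. Since $\binom{-1}{d-i}=\pm1$, we get $\gamma_i=1$.

Choose a finite set $K_0\subseteq K^+$ that yields the same $d$ greatest common divisors. Let $F$ be the vertex-disjoint union of one complete $d$-graph on $k$ vertices for each $k\in K_0$, and let $e$ be its number of edges. For $1\le i<d$, the non-zero degrees of $i$-sets in $F$ are the numbers $\binom{k-i}{d-i}$ with $k\in K_0$. Their greatest common divisor is 1. Thus a $d$-graph is $F$-divisible exactly when $e$ divides its number of edges.

Since $\gamma_0$ divides $\binom nd$, there are integers $0\le c_k<e$ with
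$$\sum_{k\in K_0}c_k\binom kd\equiv\binom nd\pmod e .$$
In the complete $d$-graph on $n$ vertices, choose $c_k$ cliques on $k$ vertices for each $k\in K_0$, all vertex-disjoint, and delete their edges. The remaining $d$-graph is $F$-divisible. The number of deleted edges is bounded independently of $n$, so Theorem 3.2 applies for large $n$.

The deleted cliques and the cliques in the copies of $F$ contain every $d$-set exactly once. For $n>\max K_0$, their vertex sets form the required design. ∎

## 3.2 From designs to submodular functions

*Proof of Proposition 3.1.* Let $\gamma$ be as in Lemma 3.3. The zero set of $\binom xd$ modulo $\gamma$ contains $K$, and by assumption it is larger. So some $n\notin K$ has $\binom nd\equiv0\pmod\gamma$. Both conditions are periodic in $n$, so we may take $n$ as large as we like. Lemma 3.3 gives a $d$-wise balanced design $\mathcal D$ on a set $X$ of size $n$, with block sizes in $K$. Define
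$$g(S)=2|X\setminus S|-\sum_{D\in\mathcal D,\ D\supseteq S}\big(2|X\setminus D|+1\big).\tag{3.1}$$
The first term is modular, and for each $D$ the indicator function of $S\subseteq D$ is supermodular. Hence $g$ is submodular. No block contains $X$, so $g(X)=0$.

Let $S\subsetneq X$ with $|S|\notin K$. Then $|S|\ge d$, so at most one block contains $S$. If there is none, then $g(S)=2|X\setminus S|>0$. If $D$ contains $S$, then $S\ne D$ because $|D|\in K$, and so
$$g(S)=2|D\setminus S|-1>0 .$$
This proves property (i) of Definition 2.1.

Every set of at most $d$ points lies in a block $D$. No other block contains $D$, so $g(D)=-1$. This proves property (ii). ∎

*Proof of Theorem 1.2.* As the run is longest, $a+d\notin K$. Corollary 2.3 gives $\operatorname{ord}(K)\ge d$. If $K$ is the zero set of $\binom{x-a}d$ modulo some integer, then Proposition 2.7 gives equality. Otherwise $K-a$ has a $d$-obstruction by Proposition 3.1. So does $K$, by Lemma 2.2, and therefore $\operatorname{ord}(K)>d$. ∎

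**Remark 3.4.** The criterion can also fail for prime power moduli. Let $K=\{0,1,2\}+8\mathbb Z$. If $K$ were the zero set of $\binom x3$ modulo $\gamma$, then $\gamma$ would divide $\gcd(56,84,120)=4=\binom43$, although $4\notin K$. So these three forbidden residues require order at least 4.

# Chapter 4. Moduli that are not prime powers

We now apply the construction to the problems of [9]. In Sections 4.1 and 4.2, $m$ is not a prime power and $K=\mathbb Z\setminus(r+m\mathbb Z)$.

## 4.1 Congruency constraints and generalised congruency constraints

*Proof of Theorem 1.3 (i).* Choose $a\ge0$ with $a\equiv r+1\pmod m$. The set $K'=K-a$ contains $0,\dots,m-2$ but not $m-1$. For every prime power $q$, we have $m-1+q\in K'$, because $m$ does not divide $q$. By Lemma 2.8 and Proposition 3.1, $K'$ has an $(m-1)$-obstruction. By Lemma 2.2, so does $K$. This gives an instance with $\mathcal L=2^V$.

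For the linear instance, let $X$, $\mathcal D$ and $g$ be as in (3.1), for $K'$ and $d=m-1$. Let $V$ be the disjoint union of $X$, a set $W$ of size $a$, and sets $Y_D$ of size $m$ for $D\in\mathcal D$. Let $\mathcal L$ consist of the sets $S\supseteq W$ such that, for every block $D$,

- $Y_D$ is contained in $S$ or disjoint from $S$, and
- $Y_D\subseteq S$ if $S$ meets $X\setminus D$.

These conditions are preserved under union and intersection. Define
$$f(S)=2|X\setminus S|-\sum_{D:\ Y_D\cap S=\emptyset}\big(2|X\setminus D|+1\big).$$
Up to an additive constant, $f$ is linear on $\mathcal L$: each point of $X$ has weight $-2$, and one element of each $Y_D$ has weight $2|X\setminus D|+1$.

A set $S\in\mathcal L$ is feasible exactly when $|S\cap X|\notin K'$, and it satisfies $f(S)\ge g(S\cap X)$. Moreover, $X\subseteq S$ forces $S=V$. Hence $V$ is the only optimal solution, with $f(V)=0$.

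Now let $A\subseteq V$ with $|A|\le m-1$. Discard the elements of $W$, and replace each element of a set $Y_D$ by a point of $X\setminus D$. The resulting points lie in some block $D'$. By construction, $Y_{D'}$ does not meet $A$. Thus
$$W\cup D'\cup\bigcup_{D\ne D'}Y_D$$
belongs to $\mathcal L$, contains $A$, and has value $-1$. So order $m-1$ never finds $V$. ∎

*Proof of Theorem 1.3 (ii).* Take disjoint copies $(X_1,g_1),\dots,(X_k,g_k)$ of an $(m-1)$-obstruction for $K$, and let $V=\bigcup_iX_i$. Minimise $\sum_ig_i(S\cap X_i)$ over $2^V$ subject to $|S\cap X_i|\equiv r\pmod m$ for all $i$. The only optimal solution is $V$, with value 0.

If $|A|\le km-1$, then $|A\cap X_i|\le m-1$ for some $i$. Replacing the part $X_i$ of $V$ by a negative superset of $A\cap X_i$ gives a negative superset of $A$. So order $km-1$ never finds $V$. ∎

## 4.2 Arbitrary lists of sublattices

For Theorem 1.3 (iii), we hide one obstruction inside a random optimal solution and another one outside it. A lattice that exposes this solution must hold $m$ elements of each obstruction in place. The next lemma shows that a lattice can hold many elements in place only at few of its members.

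For a lattice $\mathcal L$ on $V$ and $T\in\mathcal L$, put
$$I(T)=\{v\in T\mid T\setminus\{v\}\notin\mathcal L\},\qquad J(T)=\{v\in V\setminus T\mid T\cup\{v\}\notin\mathcal L\}.$$

**Lemma 4.1.** *We have $\sum_{T\in\mathcal L}2^{|I(T)|/2}\le2^{|V|}$, and the same holds with $J$ in place of $I$.*

*Proof.* For a set $U$ contained in a member of $\mathcal L$, let $\langle U\rangle$ be the smallest such member. Then $\langle U\rangle=\langle\emptyset\rangle\cup\bigcup_{u\in U}\langle u\rangle$.

Given $T\in\mathcal L$, choose an inclusion-minimal $G$ with $\langle G\rangle=T$. All $2^{|T\setminus G|}$ sets $U$ with $G\subseteq U\subseteq T$ satisfy $\langle U\rangle=T$. It therefore suffices to prove $|I(T)|\le2|T\setminus G|$, and for this we find an injection from $I(T)\cap G$ into $T\setminus G$.

Let $v\in I(T)\cap G$. By minimality of $G$, we have $v\notin\langle G\setminus\{v\}\rangle$. On the other hand, $\langle T\setminus\{v\}\rangle=T$, so $v\in\langle u\rangle$ for some $u\in T\setminus\{v\}$. This $u$ cannot lie in $\langle G\setminus\{v\}\rangle$. Hence $u\notin G$ and $u\in\langle v\rangle$, so that $\langle u\rangle=\langle v\rangle$. Distinct elements of $G$ generate distinct sets, so $v\mapsto u$ is injective.

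The statement for $J$ follows by taking complements. ∎

*Proof of Theorem 1.3 (iii).* Fix an $(m-1)$-obstruction $(X_0,g)$ for $K$, let $c=|X_0|$, and let $n$ be large. At least $2^n/(2m)$ sets $T\subseteq V$ satisfy $|T|\equiv r\pmod m$ and $n/3\le|T|\le2n/3$. Choose one of them uniformly at random.

Next, choose independent uniform injections of $X_0$ into $T$ and into $V\setminus T$. Let $X,Y$ be their images, and let $g_X,g_Y$ be the corresponding copies of $g$. For $M>2\max|g|$, define
$$f(S)=g_X(S\cap X)+g_Y(Y\setminus S)+M\Big(|X\setminus S|\cdot|Y\cap S|+\big|(S\triangle T)\setminus(X\cup Y)\big|\Big).$$
The bracket is the sum of a directed cut function and a modular function, so $f$ is submodular. We have $f(T)=0$, and $f(S)>0$ whenever the bracket is non-zero. If the bracket is zero, then $S=T\setminus X'$ with $X'\subseteq X$, or $S=T\cup Y'$ with $Y'\subseteq Y$. Such a set is feasible only if $m$ divides $|X'|$ or $|Y'|$, respectively. By Definition 2.1 (i), $T$ is the only optimal solution.

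Suppose that $T$ minimises $f$ over $\mathcal L_j$, and take $I(T)$ and $J(T)$ with respect to $\mathcal L_j$. If $|I(T)\cap X|<m$, there is $S'\subsetneq X$ containing $I(T)\cap X$ with $g_X(S')<0$. The set $\bigcap_{v\in X\setminus S'}(T\setminus\{v\})$ then lies in $\mathcal L_j$ and has negative value, a contradiction. Hence $|I(T)\cap X|\ge m$. Symmetrically, $|J(T)\cap Y|\ge m$.

For fixed $T\in\mathcal L_j$, these two inequalities hold with probability at most
$$\Big(\frac{3c\,|I(T)|}{n}\Big)^m\Big(\frac{3c\,|J(T)|}{n}\Big)^m\le\Big(\frac{3c}n\Big)^{2m}\big(|I(T)|^{2m}+|J(T)|^{2m}\big).$$
Let $c'$ be a constant with $x^{2m}\le c'2^{x/2}$ for all $x\ge0$. By Lemma 4.1, the probability that $T$ minimises $f$ over $\mathcal L_j$ is at most
$$\frac{2m}{2^n}\Big(\frac{3c}n\Big)^{2m}\cdot2c'\,2^n=O(n^{-2m}).$$
By assumption, this event always occurs for some $j$. Hence $N=\Omega(n^{2m})$. ∎

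## 4.3 Intersections of parity families

*Proof of Corollary 1.5.* Let $K$ be the union of the $\ell$ classes
$$2^{i-1}+2^i\mathbb Z\quad(1\le i\le\ell-1)\qquad\text{and}\qquad 2^{\ell-1}+3\mathbb Z .$$
The feasible sets form an intersection of $\ell$ triple families. The first $\ell-1$ classes cover the integers not divisible by $2^{\ell-1}$. So $K$ contains $1,\dots,2^\ell-1$, but not $2^\ell$.

The class $1+2\mathbb Z$ meets every class modulo an odd prime power, and $2^{\ell-1}+3\mathbb Z$ meets every class modulo a power of 2. Lemma 2.8 and Proposition 3.1 give a $(2^\ell-1)$-obstruction for $K-1$, and Lemma 2.2 transfers it to $K$. ∎

Designs are not needed just to refute order $\ell$, since Corollary 2.3 already gives the lower bound $2^\ell-1$. Runs cannot give more than that: by a theorem of Crittenden and Vanden Eynden [2], $\ell$ residue classes that cover $2^\ell$ consecutive integers cover all integers.

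# Chapter 5. Constraints for which order three suffices

So far, our upper bounds have used only that closed sets are cheaper than the optimum. Section 5.1 shows that certain unions of closed sets are cheaper too. Section 5.2 combines this with the lower bounds to prove Theorem 1.4.

## 5.1 An upper bound beyond set systems

**Proposition 5.1.** *Let $K$ be a forbidden set that is Sidon modulo $m$, and let $e$ be the greatest common divisor of all differences of elements of $K$, so that $e$ divides $m$. Suppose that $(x-y)/e$ is coprime to $m/e$ whenever $x,y\in K$ are incongruent modulo $m$. Then $\operatorname{ord}(K)\le3$.*

*Proof.* The assumptions also hold for every set $c-K$. By Theorem 2.4, it suffices to prove that $K$ is 3-good. Suppose that $(\mathcal L,f,T)$ shows otherwise, and normalise $f(T)=0$. Every set of negative value then has its cardinality in $K$.

Choose $A_0\subseteq T$ with $|A_0|\le2$ such that $f(\operatorname{cl}(A_0))$ is as large as possible, and let $Z=\operatorname{cl}(A_0)$. Define
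$$\mathcal S=\{C\text{ closed}\mid f(C)\le f(Z)\},\qquad \mathcal U=\{H\text{ closed}\mid Z\subseteq H\ne T\}.$$
By Lemma 2.5, both families are intersection-closed and consist of sets of negative value. The family $\mathcal S$ is 2-covering by the choice of $A_0$. The family $\mathcal U$ is 1-covering, since it contains $\operatorname{cl}(A_0\cup\{v\})$ for every $v\in T$.

**Claim 1:** *For $C\in\mathcal S$ and $H,H'\in\mathcal U$, we have $f(C\cap(H\cup H'))<0$.*

Two applications of submodularity give
$$f\big(C\cap(H\cup H')\big)\le f(C)+f(H)+f(H')-f(H\cap H')-f(C\cup H\cup H').$$
Since $H$ is closed, $f(C\cup H\cup H')\ge f(H)$. Since $Z$ is closed and contained in $H\cap H'$, we have $f(H\cap H')\ge f(Z)\ge f(C)$. So the right-hand side is at most $f(H')<0$.

**Claim 2:** *For $H,H'\in\mathcal U$, the number $|H\cap H'|$ is congruent to $|H|$ or to $|H'|$ modulo $m$.*

Put $X=H\setminus H'$ and $Y=H'\setminus H$, and let $C\in\mathcal S$. By Lemma 2.5 and Claim 1, the four sets
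$$C\cap H\cap H',\qquad C\cap H,\qquad C\cap H',\qquad C\cap(H\cup H')$$
have negative value. Their cardinalities therefore lie in $K$. They have the form $s$, $s+x$, $s+y$, $s+x+y$, where $x=|C\cap X|$ and $y=|C\cap Y|$. Both $x$ and $y$ are divisible by $e$, and by the Sidon property one of them is divisible by $m$.

Thus $em$ divides $|C\cap X|\,|C\cap Y|$ for every $C\in\mathcal S$. By Lemma 2.6, $em$ divides $|X|\,|Y|$.

Suppose that neither $|X|$ nor $|Y|$ is divisible by $m$. Both are then differences of incongruent elements of $K$. So $m/e>1$, and $(|X|/e)(|Y|/e)$ is coprime to $m/e$. But we have just shown that $m/e$ divides this product. This contradiction proves the claim.

**Claim 3:** *$|T|\in K$.*

Let $Z_0=Z$. Given $Z_i$, consider the sets $H\in\mathcal U$ with $H\supseteq Z_i$ and $|H|\not\equiv|Z_i|\pmod m$. By Claim 2, they form an intersection-closed family. If it is non-empty, let $Z_{i+1}$ be its smallest member. The process ends with a chain $Z_0\subsetneq\dots\subsetneq Z_t$ in $\mathcal U$.

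If $H\in\mathcal U$ and $i$ is the largest index with $Z_i\subseteq H$, then $|H|\equiv|Z_i|\pmod m$. Hence
$$|H|\equiv|Z_0|+\sum_{i\ge1:\ Z_i\subseteq H}\big(|Z_i|-|Z_{i-1}|\big)\pmod m .$$
Multiply by the coefficients $\mu(H)$ of Lemma 2.6 for $\mathcal U$, and sum over $H$. The left-hand side becomes $|T|$, because $\mathcal U$ is 1-covering. By (2.1), applied to each $Z_i$, the right-hand side becomes $|Z_t|$. Since $|Z_t|\in K$, the claim follows.

Claim 3 contradicts the feasibility of $T$. ∎

## 5.2 Exact values

*Proof of Theorem 1.4.* (i) Assume $a<b$. Put $h=b-a$ and $e=\gcd(h,m)$, so that $m=eq$ and $h/e$ is coprime to $q$. If $q=2$, then $K$ is the zero set of $x-a$ modulo $e$, and $\operatorname{ord}(K)=1$ by Corollary 2.3 and Proposition 2.7.

Now let $q>2$, and let
$$K'=\{x\in\mathbb Z\mid a+hx\in K\}=\{0,1\}+q\mathbb Z .$$
Corollary 2.3 and Lemma 2.2 give $\operatorname{ord}(K)\ge2$.

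Suppose that $q$ is a prime power. We show that $K$ is the zero set of $(x-a)(x-b)$ modulo $em=e^2q$. This zero set clearly contains $K$. Conversely, let $u=x-a$, and assume that $e^2q$ divides $u(u-h)$. If some prime divided $u$ to a lower power than it divides $e$, then it would divide $u-h$ to that same power, and $e^2$ would not divide the product. So $e$ divides $u$, and $q$ divides $(u/e)(u/e-h/e)$. As $q$ is a prime power coprime to $h/e$, it divides one of the two factors. Hence $x\in K$, and Proposition 2.7 gives $\operatorname{ord}(K)=2$.

Suppose instead that $q=q_1q_2$ with coprime $q_1,q_2>1$. Choose $x$ with $x\equiv0\pmod{q_1}$ and $x\equiv1\pmod{q_2}$. Then $x\notin K'$, but $K'$ meets the class of $x$ modulo every prime power. By Lemma 2.8, Proposition 3.1 and Lemma 2.2, we get $\operatorname{ord}(K)\ge3$.

For the matching upper bound, we check that $K$ is Sidon. Let $s,s+x,s+y\in K$ with $x,y\not\equiv0\pmod m$. Then $x\equiv y\equiv\pm h$. Since $2h\not\equiv0\pmod m$, the number $s+x+y$ is congruent to neither $s$ nor $s+x$, so it is not in $K$. Finally, every difference of incongruent elements of $K$ has the form $e(\pm h/e+qj)$ with $j\in\mathbb Z$, and the second factor is coprime to $q$. So Proposition 5.1 applies.

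(ii) Proposition 5.1 applies with $e=1$, so $\operatorname{ord}(K)\le 3$. For the lower bound, choose incongruent $a<b$ in $K$, and put $K'=\{x\in\mathbb Z\mid a+(b-a)x\in K\}$. This set contains $0$, $1$ and some $c\not\equiv0,1\pmod m$. By the Sidon property, it does not contain 2.

Suppose that $K'$ is the zero set of $\binom x2$ modulo $\gamma$. Then $\gamma$ divides $\binom{m+1}2-\binom m2=m$. It also divides $\binom c2$, which is not divisible by the prime $m$. So $\gamma=1$, contradicting $2\notin K'$. Proposition 3.1 and Lemma 2.2 now give $\operatorname{ord}(K)\ge3$. ∎

**Remark 5.2.** The sufficient condition in [9, Corollary 3.9] asks that no feasible set carry a $d$-covering intersection-closed family of infeasible sets. It cannot yield Theorem 1.4 (ii).

Let $t\ge2$, let $m>2^{t+2}$ be prime, and let $K=\{2^i-1\mid0\le i\le t\}+m\mathbb Z$. Then $K$ is Sidon modulo $m$, so $\operatorname{ord}(K)=3$. However, the proper subspaces of $\mathbb F_2^{t+1}$, with the origin removed, form a $t$-covering intersection-closed family. Their cardinalities lie in $K$, while the ground set has cardinality $2^{t+1}-1\notin K$. The condition thus fails for every $d\le t$.

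# Chapter 6. Conclusion

When the order equals the length of a longest run of forbidden cardinalities, the binomial coefficient argument of [9, 10] describes exactly when partial enumeration is correct. In particular, the prime power assumption in their theorems is necessary for the orders stated there. At higher orders, submodularity can do more than the set systems reveal, as Chapter 5 shows.

Our counterexamples rely on an asymptotic existence theorem, and we have no useful bound on their size. It would be interesting to find a small instance with modulus 6 on which order 5 fails.

The main remaining question is whether the loss of one is always the whole loss. The answer is positive for one forbidden residue by [4], and for two by Theorem 1.4.

**Open Problem.** Let $K$ be a forbidden set consisting of $s$ residue classes modulo $m$. Is $\operatorname{ord}(K)\le s+1$?

A positive answer, combined with Theorem 1.3, would show that the order of CSM is exactly $m$ for every modulus that is not a prime power.
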